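# An Infinite Hierarchy of Approximability for Low-Rank Fractional Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sums and products of a fixed number of positive linear ratios can be minimized over a polytope by a Fully Polynomial Time Approximation Scheme (FPTAS). Other simple functions of a fixed number of affine forms are NP-hard to approximate. We show that, under the Exponential Time Hypothesis (ETH), infinitely many cases lie in between. For every $q\ge0$ we give an explicit ratio $g_q$ of two positive polynomials in $2q+5$ variables. Applied to affine forms, it can be minimized over a polytope within relative error $\varepsilon$ in time $L^{O(1)}(1/\varepsilon)^{O(\log^qL)}$, where $L$ is the input size. For $q\ge1$ and every small fixed $\varepsilon$, the exponent is optimal up to a constant factor. This holds under ETH, and unconditionally for deterministic algorithms in a separation oracle model. Thus, under ETH, $g_1$ admits a polynomial time approximation scheme but no FPTAS, and $g_2,g_3,\dots$ have pairwise different quasi-polynomial complexities.

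KEYWORDS: Fractional Programming, Low-Rank Optimization, Approximation Schemes, Limited Nondeterminism

## 1 Introduction

We study problems whose objective depends on the variables only through a fixed number $p$ of affine functions. For a *fixed* function $g$ of $p$ variables, let LR($g$) denote the low-rank problem

$$\begin{array}{ll}\min & g(Cx+c)\\ & Ax\ge b\\ & x\ge0.\end{array}\tag{1}$$

The input consists of the integer data $A,b,C,c$, of total encoding length $L\ge2$. The numbers of variables and constraints are arbitrary.

**Assumption 1** *The feasible region $P=\{x: Ax\ge b,\ x\ge0\}$ is nonempty and bounded.*

**Definition 1** *Let $g\ge0$ and let $g_*$ be the optimal value of (1). A point of $P$ is an $\varepsilon$-approximate solution if its value is at most $(1+\varepsilon)g_*$. A PTAS finds one in time polynomial in $L$ for each fixed $\varepsilon>0$. An FPTAS does so in time polynomial in $L$ and $1/\varepsilon$.*

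The literature contains two kinds of results.

- *Approximation schemes.* An FPTAS is known for the product of two positive affine functions [8]. Depetrini and Locatelli [3] gave one for sums and products of a fixed number of positive linear ratios. Mittal and Schulz [12] and Goyal and Ravi [4] covered wide classes of monotone functions of bounded growth. When the error is measured against the range of the objective, schemes are also known for quadratics with few negative eigenvalues [16] and for polynomials over mixed-integer points in fixed dimension [2, 6].
- *NP-hardness.* The constructions of Pardalos and Vavasis [14] and Matsui [11] show that it is NP-hard to decide whether a planar image of $P$ meets a parabola. So $g=(y_2-y_1^2)^2$ cannot be approximated within any factor in polynomial time, unless P = NP.

The difficulty comes from subtraction. A geometric grid like that of [3] handles every fixed expression built from positive affine functions by addition, multiplication and division. Indeed, such an expression changes by a factor $1+O(\delta)$ when its arguments do. Differences of ratios are left open in [3, Section 5.3]. Even the sign of their minimum is NP-hard to decide, by [11], because for $y_2>0$ the inequality $y_1y_2\le a$ is equivalent to $y_1-a/y_2\le0$.

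The question behind these works is how well LR($g$) can be approximated when $g$ is an arbitrary rational function. The results above suggest a dichotomy: either there is an FPTAS, or some constant approximation factor is NP-hard. We show that this is false under ETH [7], which asserts that for some $\gamma_0>0$ no algorithm solves 3-SAT on $v$ variables in time $O(2^{\gamma_0v})$. For every $q\ge0$ we construct a rational function $g_q:\mathbb R^{2q+5}\to(1,2]$ with the following behaviour.

| Function | Variables | Time for accuracy $\varepsilon$ | Status under ETH |
|---|---|---|---|
| $g_0$ | 5 | $(L/\varepsilon)^{O(1)}$ | FPTAS |
| $g_1$ | 7 | $L^{\Theta(\log(1/\varepsilon))}$ | PTAS, but no FPTAS |
| $g_q$, $q\ge2$ | $2q+5$ | $(1/\varepsilon)^{\Theta(\log^qL)}$ | no PTAS, but no constant factor is NP-hard |

The upper bounds are unconditional. The lower bounds hold for each sufficiently small fixed $\varepsilon$, with constants in the exponent that do not depend on $\varepsilon$. For $q\ge2$ we also prove that LR($g_q$) has a PTAS if and only if $\mathrm P=\beta_q\mathrm P$. Here $\beta_q\mathrm P$ is the class of languages accepted in polynomial time with $O(\log^qn)$ nondeterministic bits on inputs of length $n$ [9].

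Problems of intermediate complexity are known elsewhere, both from diagonalization [10] and from combinatorial problems with short witnesses [13]. To our knowledge, none was known among the problems (1). Here the objective is one fixed smooth function and the polytope is unrestricted, so no logarithm appears in the statement of the problem. The functions $g_q$ are built for this purpose and have high degree. We do not classify all rational objectives.

The idea is to read the affine forms as moments of a distribution on the line. Once the mean of a good solution is located, a grid like that of [3] suffices, and the mean can be searched for by bisection. The function $g_q$ is designed so that, if the bisection branches too often, a convex combination of points from different branches is at least as good as the solution being sought. The number of branchings that can occur without this happening is of order $\log(1/\varepsilon)\log^qL$.

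Section 2 defines the functions. Section 3 presents the algorithm and Section 4 analyzes it. Section 5 proves the lower bounds. Section 6 treats oracle algorithms and other notions of approximation.

## 2 The objective functions

Fix $q\ge0$ and set

$$j=q+2,\qquad d=2j,\qquad \alpha=4d,\qquad B=\alpha d+1,\qquad N=2\cdot d!.$$

All constants, including those hidden in $O(\cdot)$, $\lesssim$, $\gtrsim$ and $\asymp$, depend only on $q$, unless we say otherwise. Logarithms without a subscript are binary.

The arguments of $g_q$ are $y\in\mathbb R^d$ and $z\in\mathbb R$. Put $y_0=1$. For a parameter $t\in\mathbb R$ and $0\le l\le d$, let

$$m_l(y;t)=\sum_{i=0}^l\binom li y_i(-t)^{l-i},\qquad m_l(y)=m_l(y;y_1).$$

If $y_l=\mathbb E s^l$ for a random variable $s$, then $m_l(y;t)=\mathbb E(s-t)^l$. We do not assume that $y$ has this form. For fixed $t$ the function $m_l(y;t)$ is affine in $y$, and the binomial theorem gives

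$$m_l(y;t')=\sum_{i=0}^l\binom li m_i(y;t)(t-t')^{l-i}.\tag{2}$$

Define the nonnegative polynomials

$$Q_l=\sum_{i=2}^l m_i(y)^{N/i}\quad(2\le l\le d),\qquad Q_{d+1}=Q_d+y_1^N,$$

and put $R_l=Q_l^{1/N}$ and $\sigma=R_2$. Then

$$R_2\le\dots\le R_{d+1},\qquad |y_1|\le R_{d+1},\qquad |m_i(y)|\le R_l^i\quad(1\le i\le\min\{l,d\}).$$

Finally, let

$$U=1+z^N\sum_{i=1}^jQ_{2i}^\alpha\prod_{\substack{1\le e\le j\\ e\ne i}}Q_{2e+1},\qquad V=z^NQ_2^{\alpha-1}\prod_{i=1}^jQ_{2i+1},$$

$$g_q=\frac{2U+V}{U+V}.\tag{3}$$

The numerator and the denominator have integer coefficients and are at least 1 on all of $\mathbb R^{d+1}$.

If $z\sigma=0$, then $g_q=2$ and we put $\psi=+\infty$. Otherwise

$$g_q=1+\frac{\psi}{1+\psi},\qquad \psi=\frac UV=\sum_{i=0}^j\varphi_i^N,\tag{4}$$

where

$$\varphi_0=\frac1{|z|\,\sigma^{\alpha-1}\prod_{i=1}^jR_{2i+1}},\qquad \varphi_i=\frac{R_{2i}^\alpha}{\sigma^{\alpha-1}R_{2i+1}}\quad(1\le i\le j).\tag{5}$$

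The next lemma shows that mixing points at rapidly increasing distances makes the terms $\varphi_i$ small. Both the algorithm and the lower bounds rely on it.

**Lemma 1** *There are constants $\kappa,\delta_0\in(0,1)$ with the following property. Let $0<\delta\le\delta_0$, $2\le u\le d$ and $0<w_1<\dots<w_j$. Put $\sigma_0=\delta w_1$ and $X_i=w_i/\sigma_0$, and assume*

$$X_{i+1}\ge X_i^B\qquad(1\le i<j).\tag{6}$$

*Let $t_0,\dots,t_{j-1}\in\mathbb R$ and $y^0,\dots,y^{j-1}\in\mathbb R^d$ satisfy, for $1\le l\le u$ and $1\le i<j$,*

$$|m_l(y^0;t_0)|\le(\delta\sigma_0)^l,\qquad |m_l(y^i;t_i)|\le(\kappa w_i)^l,\qquad \frac{w_i}4\le|t_i-t_0|\le4w_i.$$

*Then*

$$y=y^0+\sum_{i=1}^{j-1}X_i^{-2i}(y^i-y^0)$$

*is a convex combination of $y^0,\dots,y^{j-1}$, and $\sigma(y)\asymp\sigma_0$. If also $R_{u+1}(y)\ge w_j/4$, then $\varphi_i(y)^N\lesssim\delta$ for $1\le i\le u/2$.*

**Proof.** Put $X_0=1$. Since $X_1=1/\delta$, (6) gives

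$$X_i\ge X_{i-1}^{\alpha d}/\delta\qquad(1\le i\le j).\tag{7}$$

Each weight $X_i^{-2i}$ is at most $\delta^2$, so the combination is convex for small $\delta$.

Let $t=y_1$. From $X_i^{-2i}w_i\le\delta\sigma_0$ we get $|t-t_0|\lesssim\delta\sigma_0$. Hence $w_i/8\le|t_i-t|\le5w_i$ for small $\delta$. By (2), for $2\le l\le u$,

$$|m_l(y^0;t)|\lesssim(\delta\sigma_0)^l,\qquad m_l(y^i;t)=(t_i-t)^l+O(\kappa w_i^l).$$

Fix $\kappa$ so small that the last error term is at most half the main term in absolute value. Since $m_l(\cdot\,;t)$ is affine,

$$\frac{m_l(y)}{\sigma_0^l}=\sum_{e=1}^{j-1}c_{el}X_e^{l-2e}+O(\delta),\qquad |c_{el}|\asymp1.\tag{8}$$

For $l=2$, everything except the term $e=1$ is $O(\delta)$. So $\sigma(y)\asymp\sigma_0$.

Now let $2i\le u$. For $l\le2i$, every term of (8) is $O(X_{i-1}^l)$. Therefore $R_{2i}(y)\lesssim\sigma_0X_{i-1}$.

We also have $R_{2i+1}(y)\gtrsim\sigma_0X_i^{1/d}$. If $2i=u$, this follows from $R_{u+1}(y)\ge\sigma_0X_j/4$. If $2i<u$, take $l=2i+1$ in (8). The term $e=i$ has order $X_i$, and the others are $O(X_{i-1}^d)=O(\delta X_i)$. Thus $|m_l(y)|\gtrsim\sigma_0^lX_i$, which gives the same bound.

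By (5) and (7), $\varphi_i(y)\lesssim X_{i-1}^\alpha/X_i^{1/d}\le\delta^{1/d}$. Since $N\ge d$, the claim follows. □

## 3 An ε-approximation algorithm

Let $K=\{Cx+c:x\in P\}$, whose points we write as $(y,z)$, and let $0<\varepsilon\le1/2$. Fix a power of two $M\ge4/\kappa$. Let $\delta=2^{-\tau}$ be the largest power of two not exceeding $c_1\varepsilon$, where $c_1>0$ is a sufficiently small constant. In particular $\delta\le\min\{\delta_0,1/M\}$.

Let $\psi_*=\min_K\psi$. If $\psi_*>1/\varepsilon$, then $g_*\ge2-\varepsilon$ and every feasible point is $\varepsilon$-approximate. In the analysis we may therefore assume

$$\bar\psi:=\max\{\varepsilon,\psi_*\}\le1/\varepsilon.$$

The points of $K$ with $\psi\le\bar\psi$ form a nonempty compact set. Among them, choose a point $(y^*,z^*)$ *with the largest value of $\sigma$*. We call it the *target*, and put $t^*=y_1^*$.

By the standard bounds on vertices of polyhedra, all coordinates on $K$ are at most $2^{L^{O(1)}}$ in absolute value. The inequality $\varphi_0\le1/\varepsilon$ then bounds $|z^*|$ and $\sigma(y^*)$ from below by $\varepsilon2^{-L^{O(1)}}$. So we can compute an integer $E=L^{O(1)}+\tau$ such that $|z^*|$ and all the $R_l(y^*)$ lie in $[2^{-E},2^E]$.

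A *profile* consists of:

- powers of two $r_z$ and $r_2\le\dots\le r_{d+1}$ in $[2^{-E},2^E]$;
- an integer multiple $a_z$ of $\delta r_z$ with $|a_z|\le r_z$;
- for $2\le l\le d$, an integer multiple $a_l$ of $\delta r_l^l$ with $|a_l|\le r_l^l$.

There are $(L/\varepsilon)^{O(1)}$ profiles. At least one is *correct*, meaning that, for all relevant $l$,

$$\frac{r_z}2<|z^*|\le r_z,\qquad \frac{r_l}2<R_l(y^*)\le r_l,\qquad |z^*-a_z|\le\delta r_z,\qquad |m_l(y^*)-a_l|\le\delta r_l^l.$$

Given a profile, $t\in\mathbb R$ and $h\ge0$, let $K(t,h)$ be the set of $(y,z)\in K$ such that

$$|z-a_z|\le\delta r_z,\qquad |y_1-t|\le h,$$

$$|m_l(y;t)-a_l|\le\delta r_l^l+lh(r_l+h)^{l-1}\qquad(2\le l\le d).$$

These constraints are linear. For rational $t$ and $h$, one LP decides whether $K(t,h)$ is empty and, if it is not, finds a corresponding $x\in P$. Since $2+l\le2^l$ for $l\ge2$, every point of $K(t,h)$ satisfies

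$$|m_l(y;t)|\le\big(2(r_l+h)\big)^l\qquad(2\le l\le d).\tag{9}$$

**Observation 1** *Assume that the profile is correct.*

*(a) If $|t-t^*|\le h$, then the target belongs to $K(t,h)$.*

*(b) Let $(y,z)$ be a convex combination of points $(y^i,z^i)\in K(t_i,h_i)$, where $h_i\le\Delta$ and $|t_i-t^*|\le\Delta$. Then $z=(1+O(\delta))z^*$. Moreover, for each $l\in\{2,\dots,d+1\}$ with $\Delta\le\delta r_l$,*

$$R_l(y)=(1+O(\delta))R_l(y^*).$$

**Proof.** By (2),

$$|m_l(y^*;t)-m_l(y^*)|\le(r_l+h)^l-r_l^l\le lh(r_l+h)^{l-1},$$

which gives (a).

In (b) the claim about $z$ is immediate. We have $|y_1-t^*|\le2\Delta$, hence $|y_1-t_i|\le3\Delta$. Let $2\le e\le\min\{l,d\}$. The definition of $K(t_i,h_i)$ gives $m_e(y^i;t_i)=m_e(y^*)+O(\delta r_l^e)$. By (2) and (9), replacing $t_i$ with $y_1$ changes this quantity by $O(\delta r_l^e)$. Averaging over $i$ gives

$$m_e(y)=m_e(y^*)+O(\delta r_l^e).$$

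Together with $y_1=t^*+O(\delta r_l)$, which is needed when $l=d+1$, this yields $Q_l(y)=Q_l(y^*)+O(\delta r_l^N)$. Since $Q_l(y^*)>(r_l/2)^N$, (b) follows. □

The algorithm searches for $t^*$. It uses a bound $W=\lceil c_2\tau\log^qL\rceil$, where $c_2$ is a constant fixed in Lemma 3.

**Algorithm** `AppLR`

**Initialization.** Record any point of $P$. For each profile, set $t=0$ and $w=r_{d+1}$, and execute Steps 0–2.

**Step 0.** Set $h=w/M$ and compute

$$\mathcal G=\{t+ih:\ i\in\mathbb Z,\ |i|\le2M,\ K(t+ih,h)\ne\emptyset\}.$$

If $\mathcal G$ is empty, abandon the current run.

**Step 1.** If $\max\mathcal G-\min\mathcal G\le w/2$, set $t=\min\mathcal G$. Otherwise call $w$ a *branching radius*, and continue with a separate run for each $t\in\mathcal G$. Abandon any run that has met more than $W$ branching radii.

**Step 2.** If $w=\delta r_2$, record a point of $P$ whose image lies in $K(t,h)$, and end the run. Otherwise halve $w$ and return to Step 0.

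**Output.** When all runs have ended, return the best recorded point.

Fix a correct profile. The *correct run* is the one that, at each branching, selects a grid point nearest to $t^*$. For the moment we disregard the bound $W$.

**Observation 2** *The correct run never finds $\mathcal G$ empty, and it records a point of value at most $g_*+2\varepsilon$. For each of its branching radii $w$ there is $t'$ such that*

$$w/4\le|t'-t^*|\le4w,\qquad K(t',w/M)\ne\emptyset.\tag{10}$$

**Proof.** We show by induction that $|t-t^*|\le2w$ before Step 0 and $|t-t^*|\le w$ after Step 1. The first bound holds initially, because $|t^*|\le r_{d+1}$. When it holds, a grid point nearest to $t^*$ is within $h$ of it, and lies in $\mathcal G$ by Observation 1(a). Both cases of Step 1 then give $|t-t^*|\le w/2+h\le w$. Halving $w$ restores the first bound.

All points of $\mathcal G$ are within $4w$ of $t^*$. At a branching, one of the two extreme points of $\mathcal G$ is at distance at least $w/4$ from $t^*$. This proves (10).

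At the end, Observation 1(b) applies to every $l$ with $\Delta=\delta r_2$. By (5), the recorded point has $\psi\le(1+O(\delta))\bar\psi\le(1+\varepsilon)\bar\psi$. In (4), passing from $\psi_*$ to $\bar\psi$ increases the value by at most $\varepsilon$. So does the factor $1+\varepsilon$. □

## 4 The complexity of the algorithm

It remains to show that the correct run is not abandoned. We start with a counting lemma.

Let $\Lambda$ be a set of positive integers. An *$n$-chain* in $\Lambda$ is a sequence $\lambda_1>\dots>\lambda_n$ of its elements such that, with $\lambda_{n+1}=0$,

$$\lambda_1-\lambda_{i+1}+\tau\ \ge\ B(\lambda_1-\lambda_i+\tau)\qquad(1\le i\le n).\tag{11}$$

**Lemma 2** *Let $1\le n\le q+1$. If $\Lambda\subseteq\{1,\dots,H\}$ has no $n$-chain, then*

$$|\Lambda|\lesssim\tau\log^{n-1}(2+H/\tau).$$

**Proof.** Every element that is at least $B\tau$ forms a 1-chain. This settles $n=1$.

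Let $n>1$. At most $2B\tau$ elements are smaller than $2B\tau$. Cover the others by $O(\log(2+H/\tau))$ intervals $[\mu,\mu+\mu/(2B)]$ with $\mu\ge2B\tau$. Consider one such interval that meets $\Lambda$, and let $\lambda_n$ be its least element of $\Lambda$. Subtract $\lambda_n$ from its other elements of $\Lambda$.

Suppose that the resulting set has an $(n-1)$-chain $\lambda_1-\lambda_n,\dots,\lambda_{n-1}-\lambda_n$. Then (11) holds for $i<n$. It also holds for $i=n$, since

$$B(\lambda_1-\lambda_n+\tau)\le\mu/2+B\tau\le\mu\le\lambda_1.$$

This contradicts the hypothesis. By induction, each interval therefore contains $O(\tau\log^{n-2}(2+H/\tau))$ elements. Summing over the intervals completes the proof. □

**Lemma 3** *For a suitable constant $c_2$, the correct run has at most $W$ branching radii.*

**Proof.** Only $O(\tau)$ radii $w$ satisfy $\delta^2r_l<w<\delta^{-2}r_l$ for some $l$. All radii lie in $[\delta r_2,r_{d+1}]$. So each of the remaining ones satisfies

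$$\delta^{-2}r_u\le w\le\delta^2r_{u+1}\tag{12}$$

for some $u\in\{2,\dots,d\}$. Fix $u$, and let $\Lambda$ consist of the integers $\log(r_{u+1}/w)$, where $w$ ranges over the branching radii satisfying (12). These integers are positive and at most $2E$, and $\log(2+2E/\tau)\lesssim\log L$. By Lemma 2, it suffices to show that $\Lambda$ has no chain of length $q+1=j-1$.

Suppose that it has one. Let $w_1<\dots<w_{j-1}$ be the corresponding radii, and put $w_j=r_{u+1}$. In the notation of Lemma 1, $\log X_i=\lambda_1-\lambda_i+\tau$. So (11) is exactly (6).

For $1\le i<j$, use (10) to choose $t_i$ and $(y^i,z^i)\in K(t_i,w_i/M)$. Let $t_0=t^*$, and let $(y^0,z^0)$ be the target, which lies in $K(t^*,0)$. By (12), $r_u\le\delta^2w_1=\delta\sigma_0$ and $r_u\le w_i/M$. Hence, using (9), for $1\le l\le u$ we have

$$|m_l(y^0;t_0)|\le(\delta\sigma_0)^l,\qquad |m_l(y^i;t_i)|\le(4w_i/M)^l\le(\kappa w_i)^l.$$

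Let $(y,z)\in K$ be the convex combination of these points with the weights of Lemma 1.

Apply Observation 1(b) with $\Delta=4w_{j-1}\le\delta r_{u+1}$. It gives

$$|z|\asymp|z^*|,\qquad R_l(y)=(1+O(\delta))R_l(y^*)\quad(l>u).\tag{13}$$

In particular $R_{u+1}(y)\ge w_j/4$. So Lemma 1 gives $\varphi_i(y)^N\lesssim\delta$ for $1\le i\le u/2$, and also

$$\sigma(y)\gtrsim\sigma_0\ge r_u/\delta\ge\sigma(y^*)/\delta.\tag{14}$$

For $2i>u$, (13) and (14) imply $\varphi_i(y)\lesssim\delta\varphi_i(y^*)$. They also imply $R_l(y)\gtrsim R_l(y^*)$ for every $l$, and therefore $\varphi_0(y,z)\lesssim\delta\varphi_0(y^*,z^*)$. Altogether,

$$\psi(y,z)\lesssim\delta(1+\bar\psi).$$

For small $c_1$ we obtain $\psi(y,z)\le\frac\varepsilon2(1+\bar\psi)\le\bar\psi$ and, by (14), $\sigma(y)>\sigma(y^*)$. This contradicts the choice of the target. □

For each profile there are at most $(4M+1)^{W+1}$ runs. Each takes time polynomial in $L$ and $\tau$, and $\tau=O(\log(1/\varepsilon))$. Since $g_*\ge1$, running the algorithm with $\varepsilon/2$ in place of $\varepsilon$ proves the following.

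**Theorem 1** *For every fixed $q\ge0$ and all $0<\varepsilon\le1/2$, under Assumption 1, an $\varepsilon$-approximate solution of LR($g_q$) can be found deterministically in time*

$$L^{O(1)}\,(1/\varepsilon)^{O(\log^qL)}.$$

## 5 Matching lower bounds

We first construct a polytope with many vertices on which $g_q$ stays away from 1, although $g_q$ is close to 1 at a point near each vertex. We then identify the vertices with the inputs of a Boolean circuit.

### 5.1 A set with few scales

Let $k$ and $\ell\ge\max\{q,1\}$ be integers, with $k$ larger than a suitable constant $k_0$. Define

$$\Gamma=\Big\{\sum_{e\in I}10^e:\ I\subseteq\{1,\dots,\ell\},\ |I|=q\Big\},\qquad \nu=k\binom\ell q,\qquad \varepsilon_k=8^{-5Nk-1}.$$

List the $\nu$ numbers $8^{-(k\gamma+a)}$, where $\gamma\in\Gamma$ and $a\in\{1,\dots,k\}$, as $b_1>\dots>b_\nu$. Then $b_{i+1}\le b_i/8$ and $\sum_{l>i}b_l\le b_i/7$. Put

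$$S=\Big\{1+\sum_{i=1}^\nu b_i\xi_i:\ \xi\in\{0,1\}^\nu\Big\},\qquad \omega(s)=(s,s^2,\dots,s^d),\qquad \Omega=\operatorname{conv}\omega(S).$$

The set $S$ lies in $[1,8/7]$ and has $2^\nu$ points. If the digit strings of two points first differ in position $i$, their distance is between $6b_i/7$ and $8b_i/7$. Hence, for distinct $s,s'\in S$,

$$\frac1k\log_8\frac1{|s-s'|}\in[\gamma,\gamma+2]\quad\text{for some }\gamma\in\Gamma.\tag{15}$$

**Lemma 4** *For all $y\in\Omega$ and $z\in\mathbb R$, we have $g_q(y,z)\ge1+4\varepsilon_k$.*

**Proof.** We may assume $z\sigma\ne0$. Put $\theta=8^{-5k}$, so that $\theta^N=8\varepsilon_k$. By (4), it suffices to rule out that $\varphi_i\le\theta$ for all $i=1,\dots,j$. Suppose that these inequalities hold. With $Y_i=R_{2i}/\sigma\ge1$, they read

$$R_{2i+1}/\sigma\ge Y_i^\alpha/\theta.\tag{16}$$

The point $y$ is the moment vector of a random variable $s$ with values in $S$. Let $A_l=\mathbb E|s-y_1|^l$. The numbers $A_l^{1/l}$ are nondecreasing in $l$. Therefore, for $2\le l\le d$, we have $\sigma\le A_l^{1/l}$ and $R_l\lesssim A_l^{1/l}$. For even $l$ we also have $A_l^{1/l}\le R_l$.

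For each $1\le i<j$ there is $s_i\in S$ with

$$\frac{A_{2i+1}}{4A_{2i}}\le|s_i-y_1|\le\frac{4A_{2i+2}}{A_{2i+1}}.$$

Indeed, distances below this interval contribute at most a quarter of $A_{2i+1}$, and so do distances above it. The left endpoint is at least $A_{2i+1}^{1/(2i+1)}/4\gtrsim R_{2i+1}$. The right endpoint is at most $4\sigma Y_{i+1}^d$.

Choose also $s_0\in S$ with $|s_0-y_1|\le\sigma$. Put $D_i=|s_i-s_0|$ for $1\le i<j$, and $D_j=1$. For large $k$, (16) gives $|s_i-y_1|\ge2\sigma$, so $D_i\asymp|s_i-y_1|$ for $i<j$. Moreover $D_j\asymp R_{d+1}$. Thus

$$D_i/\sigma\gtrsim Y_i^{4d}/\theta\quad(i\le j),\qquad D_i/\sigma\lesssim Y_{i+1}^d\quad(i<j).$$

For large $k$ it follows that

$$D_1/\sigma\ge8^{4k},\qquad D_{i+1}/\sigma\ge(D_i/\sigma)^4\quad(i<j).$$

So the numbers $G_i=\frac1k\log_8(D_{i+1}/D_i)$, $1\le i<j$, satisfy $G_1\ge12$ and $G_{i+1}\ge3G_i$.

For $i<j$ let $\gamma_i\in\Gamma$ correspond to $D_i$ in (15), and put $\gamma_j=0$. Then

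$$|(\gamma_i-\gamma_{i+1})-G_i|\le2\le G_i/6.$$

Hence the differences $\gamma_i-\gamma_{i+1}$ are positive, and each is more than twice the previous one.

All decimal digits of the $\gamma_i$ are 0 or 1. Let $e_i$ be the highest position in which $\gamma_i$ and $\gamma_{i+1}$ differ. Then $\gamma_i$ has a 1 in that position, and

$$\tfrac89\,10^{e_i}\le\gamma_i-\gamma_{i+1}\le\tfrac{10}9\,10^{e_i}.$$

Consequently $e_1<\dots<e_{j-1}$. The numbers $\gamma_1,\dots,\gamma_i$ therefore agree in position $e_i$. So $\gamma_1$ has a 1 in each of these $j-1=q+1$ positions, which contradicts $\gamma_1\in\Gamma$. □

**Lemma 5** *Let $\eta\le1$ be a power of two. We can compute a positive integer $\bar z$ with $O(k+\log(1/\eta))$ bits such that, for each $s\in S$, some rational point $y^s$ satisfies*

$$\|y^s-\omega(s)\|_\infty\le\eta,\qquad g_q(y^s,\bar z)\le1+\varepsilon_k.$$

*The point $y^s$ has $O(k10^\ell+\log(1/\eta))$ bits.*

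**Proof.** Apply Lemma 1 with $u=d$ and

$$\delta=8^{-6Nk},\qquad \sigma_0=\eta\,\delta^{B^{j-1}},\qquad w_i=\sigma_0\,\delta^{-B^{i-1}}\ \ (i<j),\qquad w_j=1.$$

Take $t_0=s$, $t_i=s+w_i$ and $y^i=\omega(t_i)$. Condition (6) holds, and $m_l(y^i;t_i)=0$ for all $l\ge1$. Let $y^s$ be the resulting combination.

Since $R_{d+1}(y^s)\ge y_1^s\ge1$, we get $\varphi_i^N\lesssim\delta$ for $1\le i\le j$. With $\bar z=\delta^{-1}\sigma_0^{-(\alpha+j)}$ we also get $\varphi_0\lesssim\delta$. Thus $\psi\lesssim\delta$, so $\psi\le\varepsilon_k$ for large $k$.

Finally, $w_i\le\eta\delta$ for $i<j$. Hence $\|y^s-\omega(s)\|_\infty\lesssim\eta\delta$, and this distance is at most $\eta$ for large $k$. The size bounds follow from the formulas. □

### 5.2 Encoding a circuit

The encoding combines three known ideas. Representing a Boolean vector by a number with widely spaced digits, and linearizing its square, goes back to [14, 11]. Linearizing products of constraints is the method of Sherali and Adams [15]. Obtaining the facets of a cyclic polytope by multiplying planar certificates is taken from Bogomolov, Fiorini, Maksimenko and Pashkovich [1].

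We use Gale's evenness condition (see [17, Theorem 0.7]) in the following form. Since $d=2j$ and $|S|>d$, the facets of $\Omega$ are given by the inequalities $\sum_{l=0}^dF_ly_l\ge0$, where $F(s)=\sum_lF_ls^l$ has $d$ distinct roots and is one of the following:

- a product of $j$ factors $(s-s')(s-s'')$, with $s'<s''$ consecutive in $S$;
- a product of $j-1$ such factors and the two factors $s-\min S$ and $\max S-s$.

In both cases $\sum_l|F_l|\le3^d$.

Consider a circuit with inputs $\xi_1,\dots,\xi_\nu$ and $J$ NAND gates. Introduce a further 0–1 variable for each gate. Let $\mathcal L$ be the following list of affine functions:

- the constant 1, and $\xi_i$ and $1-\xi_i$ for every variable;
- $\xi_e+\xi_a-1$, $\ \xi_e+\xi_{a'}-1$ and $2-\xi_a-\xi_{a'}-\xi_e$ for every gate $\xi_e=\mathrm{NAND}(\xi_a,\xi_{a'})$;
- $\xi_{\rm out}-1$, where $\xi_{\rm out}$ is the output.

We regard polynomials as functions on the Boolean cube, so that $\xi_i^2=\xi_i$. Let $\Pi_r$ be the set of linear functionals $\pi$ on the polynomials of degree at most $r$ such that $\pi(1)=1$ and $\pi$ is nonnegative on every product of $r$ members of $\mathcal L$, repetitions allowed. The values of $\pi$ on monomials lie in $[0,1]$. So for fixed $r$ the set $\Pi_r$ is a polytope with a description of polynomial size. In the rest of this subsection, $s$ denotes the affine function $1+\sum_{i\le\nu}b_i\xi_i$.

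**Lemma 6** *Let $\rho=b_\nu^22^{-J-1}$. If the circuit is unsatisfiable, then $\pi(F(s))\ge\rho^{j+1}$ for every $\pi\in\Pi_{3j+3}$ and every facet polynomial $F$ of $\Omega$.*

**Proof.** Fix an assignment of the inputs and evaluate the circuit on it. For each variable, let $f_i=\xi_i$ if its value is 0, and $f_i=1-\xi_i$ otherwise. Let $\pi'$ be any linear functional that is nonnegative on $\mathcal L$. The gate constraints give $\pi'(f_e)\le\pi'(f_a)+\pi'(f_{a'})$. The output has value 0, so $\pi'(f_{\rm out})\ge\pi'(1)$. Hence

$$\sum_{i=1}^\nu\pi'(f_i)\ge2^{-J}\pi'(1).\tag{17}$$

We first show that $\pi(G)\ge\rho$ for every $\pi\in\Pi_3$ and every factor $G$ in Gale's condition. The factors $s-\min S$ and $\max S-s$ equal $\sum_{i\le\nu}b_if_i$ for the all-zero and the all-one assignment, respectively. So (17) settles them.

Let $G=(s-s')(s-s'')$ with $s'<s''$ consecutive. The digits of $s'$ and $s''$ agree before some position $i$. From there on they read $01\cdots1$ and $10\cdots0$. Thus $\Delta=s''-s'$ lies in $[6b_i/7,b_i]$. On polynomials $T$ of degree at most two, write $\pi=\pi_0+\pi_1$, where

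$$\pi_0(T)=\pi((1-\xi_i)T),\qquad \pi_1(T)=\pi(\xi_iT).$$

Take the $f_l$ that belong to the digits of $s'$, and put $p_l=\pi_0(f_l)$. Then $p_i=0$, and $0\le\pi_0(f_lf_e)\le p_l$ for all $l,e$. Where $\xi_i=0$ we have $s-s'=H-Z$, with

$$H=\sum_{l<i}\pm b_lf_l,\qquad Z=\sum_{i<l\le\nu}b_lf_l.$$

So $G=(H^2-2HZ)-\Delta H+(Z^2+\Delta Z)$ there. Using $f_l^2=f_l$ and the decay of the $b_l$, we get

$$\pi_0(H^2-2HZ)\ge\frac57\sum_{l<i}b_l^2p_l,\qquad |\pi_0(\Delta H)|\le\frac18\sum_{l<i}b_l^2p_l,$$

$$\pi_0(Z^2+\Delta Z)\ge\sum_{i<l\le\nu}b_l^2p_l.$$

The functional $\pi_0$ is nonnegative on $\mathcal L$, so (17) yields

$$\pi_0(G)\ge\frac{b_\nu^2}2\sum_{l\le\nu}p_l\ge\rho\,\pi_0(1).$$

The same argument, with the digits of $s''$ and with $s''-s$ in place of $s-s'$, gives $\pi_1(G)\ge\rho\,\pi_1(1)$. Adding the two bounds gives $\pi(G)\ge\rho$.

Now let $\pi\in\Pi_{3j+3}$. Its restriction shows that $\Pi_3$ is nonempty. By LP duality over $\Pi_3$, each factor $G$ equals $\rho$ plus a nonnegative combination of products of three members of $\mathcal L$. The polynomial $F(s)$ is a product of at most $j+1$ such factors. It therefore equals a constant not smaller than $\rho^{j+1}$ plus a nonnegative combination of products of $3j+3$ members of $\mathcal L$. Applying $\pi$ proves the lemma. □

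Let $\eta$ be the largest power of two not exceeding $3^{-d}\rho^{j+1}$, and take $\bar z$ from Lemma 5. Consider the problem

$$\begin{array}{ll}\min&g_q(y,z)\\ &\pi\in\Pi_{3j+3}\\ &|y_l-\pi(s^l)|\le\eta\qquad l=1,\dots,d\\ &z=\bar z.\end{array}\tag{18}$$

All its variables are nonnegative and bounded on the feasible region. After clearing denominators, it has the form (1).

If the circuit is satisfiable, evaluation at a satisfying assignment, extended by its gate values, belongs to $\Pi_{3j+3}$. The corresponding point of Lemma 5 is then feasible. In particular, if (18) is infeasible, which one LP detects, the circuit is unsatisfiable.

If the circuit is unsatisfiable, every feasible $y$ satisfies $\sum_lF_ly_l\ge\rho^{j+1}-3^d\eta\ge0$ for all facet polynomials $F$. So $y\in\Omega$, and Lemma 4 applies. We have proved the following.

**Theorem 2** *Fix $q\ge0$, and let $k>k_0$ and $\ell\ge\max\{q,1\}$. Given a circuit with $k\binom\ell q$ inputs and $J$ gates, in time $(Jk2^\ell)^{O(1)}$ we can either determine that it is unsatisfiable, or construct an instance of LR($g_q$) satisfying Assumption 1 for which*

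$$g_*\le1+\varepsilon_k\ \text{ if the circuit is satisfiable},\qquad g_*\ge1+4\varepsilon_k\ \text{ otherwise}.$$

Since $(1+\varepsilon_k)^2<1+4\varepsilon_k$, an $\varepsilon_k$-approximate solution decides satisfiability.

### 5.3 The hierarchy

**Theorem 3** *Assume ETH and fix $q\ge1$. There are $a,\varepsilon_0>0$ such that, for every fixed $\varepsilon\le\varepsilon_0$, no deterministic algorithm finds $\varepsilon$-approximate solutions of LR($g_q$) in time $O\big((1/\varepsilon)^{a\log^qL}\big)$, even if the hidden factor depends on $\varepsilon$.*

**Proof.** Let $k$ be the largest integer with $\varepsilon_k\ge\varepsilon$. Then $k\asymp\log(1/\varepsilon)$.

Given a 3-SAT formula on $v$ variables, choose the least $\ell$ with $k\binom\ell q\ge v$. Write the formula as a circuit with $O(v^3)$ gates, adding unused inputs as needed. For $v$ large in terms of $k$, we have $k\ell^q\lesssim v$ and $\log(kv)\le\ell$. So the reduction of Theorem 2 takes time $2^{O(\ell)}\le2^{O(v/k)}$, and $\log L\lesssim\ell$.

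The supposed algorithm then takes time $2^{O(ak\ell^q)}\le2^{O(av)}$. If $a$ and $\varepsilon_0$ are small enough in terms of $q$ and $\gamma_0$, the total time is $O(2^{\gamma_0v})$. This contradicts ETH. □

Under ETH, Theorems 1 and 3 give the table of Section 1.

- LR($g_1$) has a PTAS with running time $L^{O(\log(1/\varepsilon))}$. It has no scheme with running time $f(\varepsilon)L^{O(1)}$ for any function $f$, and hence no FPTAS.
- For $q\ge2$, LR($g_q$) has no PTAS. Yet for no fixed $\varepsilon>0$ is its $\varepsilon$-approximation NP-hard, since Theorem 1 would then solve 3-SAT in quasi-polynomial time.
- For small fixed $\varepsilon$, the $\varepsilon$-approximation of LR($g_{q+1}$) does not reduce in polynomial time to the approximation of LR($g_q$) with any fixed accuracy.

The existence of a PTAS can also be characterized without any hypothesis.

**Theorem 4** *For every $q\ge2$, LR($g_q$) admits a PTAS if and only if $\mathrm P=\beta_q\mathrm P$.*

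**Proof.** Membership of a word of length $n$ in a language of $\beta_q\mathrm P$ reduces to the satisfiability of a polynomial size circuit with $O(\log^qn)$ inputs. Apply Theorem 2 with constant $k$ and $\ell=O(\log n)$, the hidden constants now depending on the language. The reduction is polynomial, so a PTAS puts the language in P.

Conversely, fix $\varepsilon$. A run of `AppLR` takes polynomial time. It is specified by its profile and its choices at the branchings, hence by $O(\log^qL)$ bits. Given an instance, a threshold and a bit string, the question whether some run whose specification extends the string records a value not exceeding the threshold is therefore in $\beta_q\mathrm P$.

If this class equals P, we try thresholds spaced $\varepsilon$ apart over $[1,2]$. For the least successful one, we recover a run bit by bit. We return the better of its point and the initially recorded point. This loses at most $\varepsilon$ against the output of `AppLR`, and so gives a PTAS. □

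## 6 Some extensions

### 6.1 An unconditional lower bound

The scheme of [3] and `AppLR` use $P$ only through linear programs over its image $K$. It is therefore natural to let $K$ be given by a separation oracle, together with a bound $L$ on the encoding length of its vertices. The task is then to return a point of $K$. Each LP of `AppLR` can be solved with polynomially many oracle calls [5], so Theorem 1 remains valid. In this model the lower bound needs no hypothesis.

**Theorem 5** *Fix $q\ge1$. There are $a,\varepsilon_0>0$ such that, for every fixed $\varepsilon\le\varepsilon_0$ and all sufficiently large $L$, every deterministic $\varepsilon$-approximation algorithm for $g_q$ makes at least $(1/\varepsilon)^{a\log^qL}$ calls to the separation oracle in the worst case.*

**Proof.** Choose $k$ as in Theorem 3. Apply Lemma 5 with the largest power of two $\eta\le3^{-d}(b_\nu/2)^d$, and put

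$$K_0=\Omega\times\{\bar z\},\qquad K_s=\operatorname{conv}\big(K_0\cup\{(y^s,\bar z)\}\big)\quad(s\in S).$$

The vertices of these polytopes have $O(k10^\ell)$ bits. For large $L$ we may thus take $\ell\asymp\log L$.

A facet polynomial of $\Omega$ is at least $(b_\nu/2)^d$ at every point of $S$ other than its $d$ roots. So each facet inequality is valid for $K_s$ for all but at most $d$ values of $s$.

Answer every query as for $K_0$, using a facet inequality of $\Omega$ or one of the inequalities $z\le\bar z$ and $z\ge\bar z$. Each answer excludes at most $d$ of the polytopes $K_s$. An $\varepsilon$-approximate solution for $K_s$ lies outside $K_0$, by Lemmas 4 and 5. It violates a facet inequality, and so belongs to at most $d$ of the polytopes $K_s$.

Hence at least $2^\nu/d-1$ calls are needed. Since $\nu=k\binom\ell q\gtrsim\log(1/\varepsilon)\log^qL$, the theorem follows. □

### 6.2 Maximization and range-relative error

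The function $3-g_q=(U+2V)/(U+V)$ is again a ratio of positive polynomials, with values in $[1,2)$. For such functions, additive and relative errors differ by a factor of at most two. Theorems 1, 3, 4 and 5 therefore also hold for the maximization of $3-g_q$.

One may instead allow an error of $\varepsilon$ times the range of the objective over $P$, as in [16]. The range of $g_q$ is at most $1\le g_*$. So any solution of that kind is $\varepsilon$-approximate in the sense of Definition 1, and the lower bounds of Theorems 3 and 5 apply to it. We do not claim the upper bound of Theorem 1 for this notion.

## 7 Conclusions

Under ETH, fixed rational objectives over polytopes do not split into those with an FPTAS and those that are NP-hard to approximate. The complexity $(1/\varepsilon)^{\Theta(\log^qL)}$ occurs for every $q\ge1$, already for a single ratio of positive polynomials in $2q+5$ affine forms. Any classification of low-rank rational objectives by approximability must then have infinitely many classes.

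Two questions remain open. The first is whether every fixed nonnegative rational objective either has a quasi-polynomial approximation scheme or is NP-hard to approximate within some constant factor. The second is the least number of affine forms for which intermediate behaviour occurs. Under ETH, our results show that it is at most seven.
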